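\documentclass[12pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bo}{\hat\beta^{\mathrm o}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Raw Data for Equality, Fibonacci Orders for Approximation: Lower Bounds for
Distributed $L^k$-Quantile Regression with Smooth Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surrogate-loss methods fit a penalized $L^k$-quantile regression across $V$ machines without
pooling their data, and can attain the limit law of the oracle estimator. A pooled SCAD fit
typically does more: it equals the oracle estimator. We determine what this last step costs.
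Communication is counted in real numbers, each a piecewise $C^2$ function of the sender's data
and of earlier messages. Rounds, randomization and discrete messages are free. Suppose that each
machine has $n$ observations, that $m$ covariates are active, and that the data have a density.
For every $1<k<2$ and $n\ge 6m^2(m+1)$, a protocol that reproduces even one oracle coefficient
with positive probability must send $(V-1)n(m+1)$ numbers. This is exactly the cost of moving
the responses and active columns to one machine. For all $n\ge m$, at most $2(m^2-1)$ numbers
can be saved. At $k=2$, in fixed dimension and under regularity conditions, three rounds and
$O(Vm^2)$ numbers give equality with probability tending to one. We also study approximation
for $1<k<2$ when a generic data set within distance $\delta$ of the true one is public. With two
machines and one active covariate, the best error attainable with $c<2n$ infinitely
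differentiable messages is of order $\delta^{F_{c+2}}$ as $\delta\to0$, where $F_t$ is the
$t$-th Fibonacci number. Under a cap on the messages per machine, the lower bound extends to all
$V$ and $m$ with a generalized Fibonacci sequence, and it is attained whenever $m=1$.
\end{abstract}

\section{Introduction}

When a large sample is stored on several machines, the estimator that one would compute from the
pooled data is the natural benchmark, and moving the data is the cost that one hopes to avoid.
One-shot methods average local fits. Multi-round methods, such as those of Shamir et al.\ (2014),
Jordan et al.\ (2019) and Fan et al.\ (2023), let a machine minimize its own loss after a
correction built from the gradients of the others. Tan et al.\ (2022) developed this approach
for quantile regression. The usual conclusion is that the distance to the pooled estimator is
small compared with the sampling error.

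The $L^k$-quantile regression model (Chen, 1996; Jiang et al., 2021) is based on the loss
\begin{equation}\label{loss}
\ell(s)=\Psi_\tau(s)|s|^k,\qquad \Psi_\tau(s)=|\tau-\mathbf 1\{s<0\}|,\qquad 0<\tau<1,
\end{equation}
which runs from the quantile loss at $k=1$ to the expectile loss at $k=2$. Atanane et al.\ (2026)
combined it with a surrogate loss and with the SCAD (Fan and Li, 2001) and adaptive LASSO (Zou,
2006) penalties. For $1<k\le2$ they obtained sparsity and asymptotic normality, with the oracle
covariance under conditions on the pilot. Their Remark~8 stresses that this does not make the
distributed and centralized fits equal. Their Appendix~D measures the saving in transmitted
numbers against raw-data pooling.

In centralized variable selection, equality is available. A local minimizer of the SCAD
objective that has the true support, and whose nonzero coordinates lie where the penalty is flat,
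\emph{is} the unpenalized fit on the true support. Equality with this oracle estimator, with
probability tending to one, is called the strong oracle property (Kim et al., 2008; Fan et al.,
2014). We ask whether any communication-efficient method can have it and, if not, how quickly the
oracle estimator can be approached per number sent.

Let there be $V$ machines with $n$ observations each, and $m$ active covariates in general
position. Let $q$ count the response and the continuously distributed active covariates, the
other covariates being public. Messages are real numbers and are piecewise $C^2$ in what the
sender knows. For $1<k<2$, Theorem~\ref{th1} shows that exact computation of one coefficient
takes $(V-1)nq$ numbers when $n\ge6m^2q$. Interaction therefore saves nothing over sending the
raw values. For every $n\ge m$ it saves at most $2(m-1)q$ numbers. These bounds hold for almost
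every data set, not only in the worst case. Theorem~\ref{th2} shows that at $k=2$, in fixed
dimension and under regularity conditions, the cost of the strong oracle property does not grow
with $n$.

Theorem~\ref{th3} treats smaller budgets for $1<k<2$. Define
\begin{equation}\label{fib}
F_1=\dots=F_V=1,\qquad F_{t+V}=F_t+F_{t+1}\quad(t\ge1).
\end{equation}
If the data are publicly known up to an error $\delta\to0$, then $c$ smooth messages cannot bring
the error below order $\delta^{F_{c+2}}$, provided that no machine sends more than about $n/m$ of
them. For $m=1$ the cap is $nq-1$, and a surrogate method with memory attains the bound. Thus for
two machines and $m=1$ the optimal orders are $1,2,3,5,8,13,\dots$ up to $c=nq-1$, and the order
is infinite from $c=nq$ on.

Counting smooth real-valued messages goes back to Abelson (1980), whose two-party lower bound is
the rank of a mixed Hessian. Here that rank is at most $2m$ (Remark~\ref{rem:ab}). The closest
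earlier result is due to Luo and Tsitsiklis (1991). They proved that two processors need $d$
messages to compute a root of $\sum_{i<d}(x_i+y_i)z^i$. The case $m=1$, $V=2$ of
Theorem~\ref{th1} is an almost-everywhere analogue of their theorem, and we use their idea that
the freedom left to one party sweeps the root through an interval. With several unknowns, the
parties can trade partial information and learn the solution one direction at a time. Our main
task is to show that no such trade pays, for any number of machines, and this uses the fractional
power in \eqref{loss}. Related algebraic models were studied by Luo and Tsitsiklis (1993) and
Grigoriev (2008). The bit-complexity results of Tsitsiklis and Luo (1987), Vempala et al.\ (2020)
and Ghadiri et al.\ (2024) concern approximate minimization or exact solution of linear problems.

Optimal orders of convergence are a classical subject in root finding (Traub, 1964; Brent et al.,
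1973; Kung and Traub, 1974), and our algorithm borrows interpolation with memory from that
literature. The information used there consists of values of a function and its derivatives.
Theorem~\ref{th3} allows arbitrary smooth functions of the data and of the past.

Section~\ref{s2} defines the estimators and protocols, and Section~\ref{s3} describes the
algorithm. Section~\ref{s4} states the theorems, and Section~\ref{s5} discusses their limits.
The proofs are collected in the Appendix.

\section{Methodology}\label{s2}

Consider the model $Y_i=X_i^\top\beta^\star+\varepsilon_i$, $i\le N=nV$, with $X_i\in\R^p$ and
$V\ge2$. Machine $\nu$ holds the $n$ observations indexed by $I_\nu$. Write $y_i=Y_i$, and let
$x_i\in\R^m$, $m\ge1$, contain the active covariates. For $\beta\in\R^m$ put
\[
r_i(\beta)=y_i-x_i^\top\beta,\qquad R_\nu(\beta)=\sum_{i\in I_\nu}\ell(r_i(\beta)),\qquad
g_\nu=\nabla R_\nu,\qquad R=\sum_{\nu=1}^V R_\nu .
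\]
The oracle estimator is $\bo=\arg\min R$. It is the solution, for $P=0$ and $b=0$, of
\begin{equation}\label{est}
\nabla R(\beta)+P\beta+b=0,\qquad P\in\R^{m\times m},\quad b\in\R^m .
\end{equation}
Equation \eqref{est} also covers pooled penalized fits. The SCAD and weighted $L^1$ penalties have
piecewise affine derivatives away from zero. Hence the nonzero part of a stationary point with a
given support solves \eqref{est}, with $x_i$ restricted to that support. If the tuning parameter
and weights are chosen from a countable set, by any rule, then $(P,b)$ lies in a countable set.

We call the response and $q-1$ specified active covariates \emph{private}, where $1\le q\le m+1$.
Their values on machine $\nu$ form $D_\nu\in\R^{nq}$, and $D=(D_1,\dots,D_V)$. All remaining
covariates form $W$, which is given to every machine for free. A continuous random design has
$q=m+1$, an active intercept reduces this to $q=m$, and a known deterministic design has $q=1$.

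A \emph{branch} of length $c$ consists of speakers $\nu_1,\dots,\nu_{c+1}$ and real $C^2$
functions $f_t$ on open subsets of $\R^{nq}\times\R^{t-1}$. It computes
\begin{equation}\label{branch}
T_t=f_t(D_{\nu_t},T_1,\dots,T_{t-1}),\qquad t=1,\dots,c+1 .
\end{equation}
The numbers $T_1,\dots,T_c$ are messages heard by all machines, and $T_{c+1}$ is the output. A
\emph{protocol} is a countable family of branches together with a measurable rule that selects a
branch defined at $D$. The rule may look at all of the data. The \emph{cost} is the length of the
selected branch. The whole protocol may depend measurably on $W$ and on a random seed independent
of the data.

\begin{remark}
The selection rule makes any finite number of bits free, and it allows data-dependent stopping.
A central processor without data adds nothing, since each machine can repeat its computations.
Every function definable in the real exponential field is piecewise $C^2$ in the required sense
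(Wilkie, 1996; van den Dries, 1998, Chapter~7). So the model includes gradients, thresholding,
proximal maps and exact local minimization, and in particular Algorithm~2 of Atanane et al.\
(2026) with any finite iteration counts. Some regularity is necessary, because interleaving
digits packs a data set into one real number.
\end{remark}

To measure approximation, fix $W$, a nonzero $w\in\R^m$ and a reference data set $D^0$. A branch
is \emph{smooth at $D^0$} if it is defined there and its functions are $C^\infty$. They may depend
on $D^0$ in any way. Its \emph{order} is the supremum of the $\rho$ for which
\[
T_{c+1}(D)-w^\top\bo(D)=O(\delta^\rho)\qquad\text{as }\delta=\|D-D^0\|\to0 .
\]
Knowledge of $D^0$ supplies a pilot of accuracy $O(\delta)$, and much more. The order is the
factor by which communication multiplies the number of correct digits.

\section{An Interpolating Surrogate Algorithm}\label{s3}

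Let $m=1$ and $w=1$. As in other surrogate methods, the speaker combines its own exact gradient
with a model of the other gradients. Here the model remembers all earlier messages. Let $g_\nu^0$
be the gradient computed from $D_\nu^0$, and put $h_\nu=g_\nu-g_\nu^0$. Square brackets denote
divided differences, with repeated nodes allowed. Roots are taken near $\bo(D^0)$.

\medskip\noindent\textbf{Algorithm 1.} Start with the public models $\tilde g_\nu=g_\nu^0$ and
empty node lists $B_\nu$. For $t=1,\dots,c+1$, let the speaker $\nu$ run cyclically through the
machines.
\begin{enumerate}
\item Machine $\nu$ finds the root $z$ of $g_\nu+\sum_{\mu\ne\nu}\tilde g_\mu$. If $t=c+1$, it
outputs $z$ and the algorithm stops.
\item It sends the single number $T_t=h_\nu[B_\nu,z]$.
\item Every machine adds $T_t\prod_{z'\in B_\nu}(\beta-z')$ to $\tilde g_\nu(\beta)$, recovers $z$
as the root of $\sum_\mu\tilde g_\mu$, and appends $z$ to $B_\nu$.
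\end{enumerate}

\begin{remark}
After the update, $\tilde g_\nu(z)=g_\nu(z)$, which is why Step~3 recovers $z$. One number thus
conveys both a new node and the gradient there. Sending the divided difference, rather than $z$,
keeps all computations smooth when nodes coalesce.
\end{remark}

\section{Communication Theory}\label{s4}

The lower bounds need only the first assumption below. They use neither independence nor the
linear model.

\begin{assumption}\label{a1}
We have $n\ge m$. Conditionally on $W$, the vector $D$ has a Lebesgue density on $\R^{Nq}$.
Almost surely, any $m$ of the vectors $x_1,\dots,x_N$ are linearly independent.
\end{assumption}

\begin{assumption}\label{a2}
The quantities $p$, $V$ and $\beta^\star$ are fixed, and $n\to\infty$. The pairs
$(X_i,\varepsilon_i)$ are i.i.d., $\mathbb E\|X_1\|^{10}<\infty$, and $\mathbb E X_1X_1^\top$ is
positive definite. The conditional density of $\varepsilon_1$ given $X_1$ is bounded by a
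constant. The oracle estimator and the unpenalized $p$-dimensional fit on machine~1 are
$\sqrt n$-consistent.
\end{assumption}

\begin{remark}
When $q=m+1$, linear independence follows from the existence of a density. The consistency
requirement in Assumption~\ref{a2} is the usual fixed-dimensional conclusion for this loss; see
Jiang et al.\ (2021).
\end{remark}

\begin{theorem}[Exact computation requires the raw data]\label{th1}
Let $1<k<2$ and let Assumption~\ref{a1} hold. Fix a nonzero $w\in\R^m$, a countable set
$\mathcal C$ of pairs $(P,b)$, and a protocol. Almost surely, if the output equals $w^\top\beta$
for a solution $\beta$ of \eqref{est} with $(P,b)\in\mathcal C$, then the following hold.
\begin{enumerate}
\item[(i)] There is a machine such that the other $V-1$ machines together send at least
\[
(V-1)nq-2(m-1)q
\]
numbers.
\item[(ii)] If $m=1$ or $n\ge6m^2q$, the cost is at least $(V-1)nq$.
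\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:ab}
For $\bo$, the bound in (ii) is attained by sending $D_2,\dots,D_V$ to machine~1. By comparison,
when $V=2$ the gradient of $w^\top\bo$ in $D_1$ depends on $D_2$ only through $\bo$ and
$\{\nabla^2R(\bo)\}^{-1}w$. The mixed Hessian in Abelson's bound therefore has rank at most $2m$.
\end{remark}

\begin{remark}
The payload experiment of Atanane et al.\ (2026, Appendix~D) has $V=20$, $n=500$ and $p=200$, so
pooling moves $1{,}909{,}500$ numbers. Part (i), applied with all $200$ covariates, shows that one
exact coefficient of the unpenalized pooled fit needs at least $1{,}829{,}502$. Their oracle model
at $\tau=1/2$ has $m=4$ and $q=5$. Part (ii) applies to it, and the exact cost is $47{,}500$.
\end{remark}

The next theorem shows that the cost of the strong oracle property is discontinuous at $k=2$. Its
protocols are not told the active set, and they use only $p$ bits besides the real messages.

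\begin{theorem}[Cost of the strong oracle property]\label{th2}
Let Assumptions~\ref{a1} and~\ref{a2} hold. With probability tending to one, machine~1 can obtain
the active set and the exact vector $\bo$
\begin{enumerate}
\item[(i)] for $1<k<2$, at cost $(V-1)nq$; once $n\ge6m^2q$, every protocol has probability zero
of obtaining $\bo$ at a smaller cost;
\item[(ii)] for $k=2$, in three rounds and at cost at most $3Vm(m+3)/2$.
\end{enumerate}
\end{theorem}

We now turn to budgets below the raw-data threshold. Put $s^*=nq-1$ if $m=1$, and
$s^*=\lfloor n/m\rfloor-2$ if $m\ge2$.

\begin{theorem}[Optimal order of approximation]\label{th3}
Let $1<k<2$, let Assumption~\ref{a1} hold, and fix $w\ne0$. For almost every $W$ and
Lebesgue-almost every $D^0$, the following hold for all $c\ge0$, with $F_t$ as in \eqref{fib}.
\begin{enumerate}
\item[(i)] A branch of length $c$ that is smooth at $D^0$, and in which no machine sends more than
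$s^*$ numbers, has order at most $F_{c+2}$.
\item[(ii)] If $m=1$, Algorithm~1 is a smooth branch of length $c$ and of order at least
$F_{c+2}$.
\end{enumerate}
In particular, for $m=1$ and $c<nq$ the best order is exactly $F_{c+2}$.
\end{theorem}

\begin{remark}
Let $\varphi>1$ solve $\varphi^V=\varphi+1$. By induction,
$\varphi^{t-V}\le F_t\le\varphi^{t-1}$. For two machines, $\varphi$ is the golden ratio, and in
general $\varphi^{V-1}<2$. In any dimension, a Newton step costs at most $2Vm^2$ numbers and
doubles the order. So, for given $m$, $V$ and $\rho\ge2$ and for large $n$, the least cost of
order $\rho$ lies between $(V-1)\log_2\rho-1$ and $2Vm^2\lceil\log_2\rho\rceil$.
\end{remark}

\section{Discussion}\label{s5}

For $1<k<2$ and under Assumption~\ref{a1}, the oracle limit laws of distributed $L^k$-quantile
regression cannot be upgraded to equality by a better surrogate or a better optimizer. Among
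piecewise $C^2$ protocols, pooling the private columns is optimal for all large $n$. At $k=2$ the
loss is piecewise quadratic and the obstruction disappears.

Our results concern equality and high-order approximation. They place no obstacle in the way of
first-order efficiency, and the constants implicit in Theorem~\ref{th3} depend on the data and on
the protocol. General position excludes designs with repeated rows when $m\ge2$. We do not know
whether Theorem~\ref{th1}(ii) holds for all $n\ge m$, and we have not determined the exact optimal
order for $m\ge2$.

\appendix
\section{Proofs}

Except in the proof of Theorem~\ref{th2}, we take $1<k<2$, put $\alpha=k-1$, and fix $W$ and the
seed. ``Almost every'' refers to Lebesgue measure. Call $D$ \emph{generic} if any $m$ of the $x_i$
are independent and the hyperplanes $\{r_i=0\}$ are distinct. By Assumption~\ref{a1}, for almost
every $W$ the relevant determinants are nonzero polynomials in $D$. Generic data then form an open
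set of full measure.

For a set $S$ of machines, let $G_S(\beta)$ be the Jacobian of $\sum_{\nu\in S}g_\nu(\beta)$ with
respect to $D_S=(D_\nu)_{\nu\in S}$, with $\beta$ held fixed. We use it only where the residuals
on $S$ are nonzero. There it is analytic in $(D_S,\beta)$. Its column for $y_i$ is
$-x_i\ell''(r_i)$, so it has rank $m$ for generic data and nonempty $S$. A perturbation $u$ of
$D_S$ has one block $u_i\in\R^q$ per observation. This block changes $(y_i,x_i)$ by
$(\dot y_i,\dot x_i)$, and
\begin{equation}\label{Phi}
G_S(\beta)u=\nabla\Phi_u(\beta),\qquad \Phi_u=\sum_i\ell'(r_i)L_i^u,\qquad
L_i^u(\beta)=\dot y_i-\dot x_i^\top\beta .
\end{equation}
The affine function $L_i^u$ vanishes identically exactly when $u_i=0$.

\begin{lemma}\label{l1}
Fix $(P,b)$. There are countably many analytic solutions $\beta(D)$ of \eqref{est}, defined on
open sets, with nonzero residuals and with $H=\nabla^2R(\beta(D))+P$ invertible, such that for
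almost every $D$ each solution of \eqref{est} is the value of one of them.
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{l1}}
Fix an $N\times m$ design matrix $\mathbf X$ in general position. Suppose that a solution has
$r_i=0$, and put $\psi_j=\ell'(r_j)$. Then $(\beta,\psi)$ lies in the affine space
$\{\psi_i=0,\ \mathbf X^\top\psi=P\beta+b\}$. This space has dimension $N-1$, because
$\mathbf X$ keeps rank $m$ when row $i$ is deleted. Moreover
$y=\mathbf X\beta+(\ell')^{-1}(\psi)$ is locally Lipschitz in $(\beta,\psi)$, since $1/\alpha>1$.
Such $y$ form a null set, and by Fubini's theorem so do the corresponding $D$.

The pairs $(D,\beta)$ that solve \eqref{est} with $D$ generic and nonzero residuals form an
analytic manifold of dimension $Nq$, because the derivative in $D$ has rank $m$. Its projection to
$D$ is critical exactly where $H$ is singular, and the critical values are null by Sard's theorem.
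The implicit function theorem covers the rest of the manifold by countably many analytic graphs.
\hfill$\square$

\medskip
The next lemma is the step that fails at $k=2$.

\begin{lemma}\label{l2}
Let $D$ be generic, let $K$ be a linear space of perturbations of $D_S$, and let $0\le a<m$. If
$\dim G_S(\beta)K\le a$ for all $\beta$ in a nonempty open set, then $\dim K\le aq$.
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{l2}}
Suppose that $\dim K>aq$, and put $s=a+1\le m$. Setting one block to zero imposes at most $q$
linear conditions. We can therefore choose successively $u^1,\dots,u^s\in K$ and observations
$i_1,\dots,i_s$ such that
\begin{equation}\label{tri}
u^t_{i_t}\ne0,\qquad u^t_{i_h}=0\quad\text{for }h<t .
\end{equation}
On a small ball in the given open set, $\ell'(r_i)=\gamma_i|r_i|^\alpha$ with constants
$\gamma_i\ne0$. By \eqref{Phi},
\[
d\Phi_{u^t}=\sum_i\gamma_i|r_i|^\alpha\,\omega_i^t,\qquad
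\omega_i^t=dL_i^{u^t}+\alpha L_i^{u^t}\,\frac{dr_i}{r_i}.
\]
The $s$ differentials $d\Phi_{u^t}$ are dependent throughout the ball, so
\begin{equation}\label{wedge}
\sum_{j_1,\dots,j_s}\Big(\prod_{t=1}^s\gamma_{j_t}|r_{j_t}|^\alpha\Big)\,
\omega^1_{j_1}\wedge\dots\wedge\omega^s_{j_s}=0 .
\end{equation}

This identity persists under analytic continuation in $\mathbb C^m$ minus the hyperplanes
$\{r_i=0\}$. As these are distinct, for each $i$ there is a loop that winds once around the $i$-th
hyperplane and around no other. Let $M_i$ denote continuation along it. The forms $\omega_j^t$ are
rational, so $M_i$ multiplies a term of \eqref{wedge} by $\zeta^e$, where
$\zeta=\exp(2\pi\sqrt{-1}\,\alpha)\ne1$ and $e$ is the number of occurrences of $i$ among
$j_1,\dots,j_s$. Apply $\prod_t(M_{i_t}-1)$. Only the permutations of $(i_1,\dots,i_s)$ survive,
each multiplied by $(\zeta-1)^s$. By \eqref{tri}, $\omega^t_{i_h}=0$ for $h<t$, so only the
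identity permutation contributes. With $L_t=L_{i_t}^{u^t}\not\equiv0$, we obtain the rational
identity
\begin{equation}\label{logw}
\bigwedge_{t=1}^s\Big(\alpha\,\frac{dr_{i_t}}{r_{i_t}}+\frac{dL_t}{L_t}\Big)=0 .
\end{equation}

The vectors $x_{i_1},\dots,x_{i_s}$ are independent. Restrict \eqref{logw} to an $s$-dimensional
affine space on which $z_h=r_{i_h}$, $h\le s$, are coordinates, and which passes through a point
where no $L_t$ vanishes. There $L_t=b_{t0}+\sum_hb_{th}z_h\not\equiv0$, and \eqref{logw} says that
\[
\det(\alpha I+B(z))=0,\qquad B_{th}(z)=b_{th}z_h/L_t(z).
\]
Put $z_h=\epsilon^h$ and let $\epsilon\downarrow0$. Row $t$ of $B(z)$ tends to zero if
$b_{t0}\ne0$. Otherwise it tends to the unit vector at the first $h$ with $b_{th}\ne0$. So
$-\alpha$ is an eigenvalue of a $0$--$1$ matrix with at most one $1$ in each row. The powers of
such a matrix have the same form and hence lie in a finite set. Its eigenvalues are therefore
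zero or roots of unity, which contradicts $0<\alpha<1$. \hfill$\square$

\medskip
The following parameter count is in the spirit of Sontag (2002).

\begin{lemma}\label{l3}
Let $J\ge1$ and $n\ge3mJ$. For almost every $D_\nu$ and every subspace $K\subset\R^{nq}$ of
codimension less than $J$, there are fewer than $J$ points $\beta$ with $\dim G_\nu(\beta)K<m$.
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{l3}}
Fix a design in general position. Suppose that $\beta_1,\dots,\beta_J$ are distinct points of this
kind for some $K$, and choose nonzero $v_j\perp G_\nu(\beta_j)K$. The $J$ functionals
$v_j^\top G_\nu(\beta_j)$ vanish on $K$, so they are dependent. Absorbing the coefficients into
the $v_j$ and relabeling, we get $\sum_jv_j^\top G_\nu(\beta_j)=0$ with $v_1\ne0$. Put
$\vartheta=(\beta_j,v_j)_{j\le J}\in\R^{2mJ}$. The response coordinates give
\[
\phi_i(y_i;\vartheta):=\sum_{j=1}^J(x_i^\top v_j)\,\ell''(y_i-x_i^\top\beta_j)=0,
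\qquad i\in I_\nu .
\]
At most $(m-1)J$ of the $x_i$ are orthogonal to one of the nonzero vectors
$v_1,\beta_2-\beta_1,\dots,\beta_J-\beta_1$. This leaves at least $2mJ+1$ indices. For each of
them, the first summand has a nonzero coefficient and a shift different from all other shifts.

Distinct translates $|y-z|^{k-2}$ are linearly independent near any point where they are finite:
their derivatives form a Vandermonde matrix in $1/(y-z)$, up to nonzero row and column factors.
So for each remaining index there is $d_i\ge0$ with
\[
\partial_y^{d_i}\phi_i(y_i;\vartheta)=0,\qquad \partial_y^{d_i+1}\phi_i(y_i;\vartheta)\ne0 .
\]
For a fixed choice of $2mJ+1$ indices and of the $d_i$, these conditions define a submanifold of
dimension $n-1$ in the space $\R^{n+2mJ}$ of $(y,\vartheta)$. Its projection to $y$ is null. There
are countably many choices, none involving $K$, and Fubini's theorem completes the proof.
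\hfill$\square$

\begin{lemma}\label{l4}
Suppose that $s^*\ge0$, and let $\Gamma_{\nu,j}$ be $(w^\top\nabla_\beta)^jG_\nu(\beta)$
evaluated at $\beta=\bo(D)$. For almost every $D$, the matrix obtained by stacking
$\Gamma_{\nu,0},\dots,\Gamma_{\nu,s^*}$ has full row rank.
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{l4}}
By Lemma~\ref{l1}, $\bo$ is analytic with nonzero residuals on an open set of generic data that
has full measure. Its derivative $-H^{-1}G_\mu$ in the data of any other machine $\mu$ has rank
$m$. Thus $D\mapsto(D_\nu,\bo)$ is a submersion, and it suffices to prove the rank statement for
almost every $(D_\nu,\beta)$.

Put $t_i=-x_i^\top w/r_i$, and let $(\alpha)_j$ be the falling factorial. Then
\[
(w^\top\nabla)^j\ell'(r_i)=(\alpha)_j\,t_i^j\,\ell'(r_i),\qquad
(w^\top\nabla)^j\ell''(r_i)=(\alpha-1)_j\,t_i^j\,\ell''(r_i),
\]
and none of these factorials is zero. Up to nonzero row and column factors, the column for $y_i$
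is $(1,t_i,\dots,t_i^{s^*})\otimes x_i$.

If $m\ge2$, choose $m(s^*+1)\le n-m$ observations with $x_i^\top w\ne0$. Their determinant is a
polynomial in the $t_i$. It is nonzero when the $t_i$ take $s^*+1$ distinct values, each $m$
times. It is therefore nonzero for almost all responses.

If $m=1$, the $t_i$ are distinct and nonzero for generic data. For $q=1$ we have a Vandermonde
matrix. For $q=2$, the entries of $G_\nu$ for observation $i$ are $-x_i\ell''(r_i)$ and
$y_i\ell''(r_i)-k\ell'(r_i)$. As functions of $\beta$, they have the same span as $\ell'(r_i)$ and
$\ell''(r_i)$. Since $(\alpha-1)_j=(\alpha)_j(1-j/\alpha)$, the matrix reduces to the confluent
Vandermonde matrix with columns $(t_i^j)_{j<2n}$ and $(jt_i^j)_{j<2n}$, which is nonsingular.
\hfill$\square$

\subsection*{Proof of Theorem~\ref{th1}}
Fix a branch of length $c$ and an analytic solution $\beta(D)$ from Lemma~\ref{l1}, on their
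common open domain. There are countably many such pairs, and $D$ has a density. It is therefore
enough to prove (i) and (ii) for this branch when $E=\{D:T_{c+1}=w^\top\beta(D)\}$ has positive
measure.

\emph{Directions hidden from the transcript.} Treat the output as message $c+1$. Let $\theta_t$ be
the gradient of $f_t$ in its first argument, evaluated at $(D_{\nu_t},T_1,\dots,T_{t-1})$. Define
\[
K_\nu^t=\{u\in\R^{nq}:\theta_s^\top u=0\text{ for all }s\le t\text{ with }\nu_s=\nu\},\qquad
K_S^t=\bigoplus_{\nu\in S}K_\nu^t .
\]
By the chain rule and induction, $dT_1,\dots,dT_t$ vanish on $K_S^t$. Since
$H\,d\beta(u)=-G_S(\beta(D))u$ for perturbations of $D_S$, we may put
\[
a_S^t=\dim d\beta(K_S^t)=\dim G_S(\beta(D))K_S^t .
\]
We claim that, for almost every $D$, every $t$ and every nonempty proper subset $S$,
\begin{equation}\label{star}
\{\beta:\dim G_S(\beta)K_S^t\le a_S^t\}\quad\text{contains a submanifold of dimension }a_{S^c}^t .
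\end{equation}
Write $K_S^t=\ker A$, where the rows of $A$ are the relevant $\theta_s$, padded with zeros. The
map $\eta(D)=(D_S,A)$ is a $C^1$ function of $D_S$ and $T_1,\dots,T_{t-1}$, so
$K_{S^c}^t\subset\ker d\eta$. Also
\[
\dim G_S(\beta)K_S^t=\rank\binom{A}{G_S(\beta)}-\rank A .
\]
For each integer $r$, the triples $(D_S,A,\beta)$ for which the stacked matrix has rank at most
$r$ form the zero set of an analytic function. Apply Lemma~\ref{l5} of Appendix~\ref{appB} to each
of these sets and to the map $(\eta,\beta)$. Taking $r=\rank A+a_S^t$ at the given $D$ proves
\eqref{star}.

A $C^1$ function has zero gradient at almost every point of its zero set. Hence
$dT_{c+1}=w^\top d\beta$ almost everywhere on $E$. Put $\Delta=(m-1)q$. Fix a generic $D\in E$ at
which this identity and \eqref{star} hold. If $n\ge6m^2q$, we also require the conclusion of
Lemma~\ref{l3} on every machine with $J=2\Delta+1$. This is allowed because $3mJ\le6m^2q$. For
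every nonempty $S$, we now have $a_S^0=m$ and $a_S^{c+1}<m$.

\emph{Part (i).} Let $S$ and $S^c$ be nonempty. A message can change only one of $a_S^t$ and
$a_{S^c}^t$. So at some time $t\le c$ one of them is below $m$ while the other equals $m$. By
\eqref{star} and Lemma~\ref{l2}, the hidden space of the former side has dimension at most
$\Delta$. These spaces decrease with $t$, so
\begin{equation}\label{cut}
\min\{\dim K_S^c,\ \dim K_{S^c}^c\}\le\Delta .
\end{equation}
Let $c_\nu$ be the number of messages among $T_1,\dots,T_c$ sent by machine $\nu$, and put
$d_\nu=\dim K_\nu^c\ge nq-c_\nu$. Let $j$ be the first index with $d_1+\dots+d_j>\Delta$, or $j=V$
if there is none. Then $\sum_{\nu<j}d_\nu\le\Delta$, and \eqref{cut} gives
$\sum_{\nu>j}d_\nu\le\Delta$. Hence $\sum_{\nu\ne j}c_\nu\ge(V-1)nq-2\Delta$.

\emph{Part (ii).} If $c_j\ge2\Delta$, which is always so when $m=1$, the claim follows from (i).
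Otherwise let $t\le c+1$ be the first time with $a_{\{j\}}^t<m$, and let $S$ consist of all
machines except $j$. The space $K_j^t$ has codimension at most $c_j+1<J$. By Lemma~\ref{l3},
$\dim G_j(\beta)K_j^t<m$ at only finitely many $\beta$. Thus \eqref{star}, applied to $\{j\}$,
forces $a_S^t=0$.

Message $t$ was sent by $j$, so $a_S^{t-1}=0$ while $a_{\{j\}}^{t-1}=m$. Now \eqref{star} and
Lemma~\ref{l2} with $a=0$ give $K_S^{t-1}=\{0\}$. The machines in $S$ have therefore sent at least
$(V-1)nq$ of the first $t-1\le c$ messages. \hfill$\square$

\subsection*{Proof of Theorem~\ref{th2}}
Machine~1 thresholds its unpenalized fit at $n^{-1/4}$ and announces the resulting support with
$p$ bits. This support is correct with probability tending to one. For (i), the other machines
send their responses and selected private columns, and machine~1 computes $\bo$. This function is
analytic off a null set by Lemma~\ref{l1}. The lower bound is Theorem~\ref{th1}(ii).

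For (ii), start from the selected coordinates $\beta^0$ of the local fit. In each round machine~1
sends $\beta^t$. Each other machine returns its contributions to $M_t$ and to the last sum in
\[
M_t=\sum_i\Psi_\tau(r_i(\beta^t))x_ix_i^\top,\qquad
\beta^{t+1}=M_t^{-1}\sum_i\Psi_\tau(r_i(\beta^t))x_iy_i .
\]
This is the usual reweighted least squares step, and it costs $m+(V-1)m(m+3)/2$ numbers. We show
that $\beta^3=\bo$ with probability tending to one.

By Assumption~\ref{a2}, there are $B=B_N=o(N^{1/10})$ and $c_0>0$ such that the design event
$\{\max_i\|x_i\|\le B,\ \sum_ix_ix_i^\top\succeq c_0NI\}$ has probability tending to one. Work on
this event. Put $\hat r_i=r_i(\bo)$ and $\mathcal N(z)=\#\{i:|\hat r_i|\le z\}$.

The function $R$ is strongly convex with modulus of order $N$, and $\ell'$ is Lipschitz. Changing
$y_i$ by $h$ therefore changes $x_i^\top\bo$ by at most $CB^2|h|/N\le|h|/2$ for large $N$. With
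the other data fixed, $\{y_i:|\hat r_i|\le z\}$ has diameter at most $4z$. The conditional mean of
$\mathcal N(z)$ given the design is thus at most $CNz$. By Markov's inequality and monotonicity,
$\mathcal N(Z_N)=O_p(Nz_N)$ whenever $Z_N=O_p(z_N)$ with $z_N$ deterministic.

The first-order condition for $\bo$ gives
\[
\beta^{t+1}-\bo=M_t^{-1}\sum_i\{\Psi_\tau(r_i(\beta^t))-\Psi_\tau(\hat r_i)\}\,x_i\hat r_i .
\]
With $\delta_t=\|\beta^t-\bo\|$, a summand vanishes unless $|\hat r_i|\le B\delta_t$. Hence
$\delta_{t+1}\le CB^2\delta_t\,\mathcal N(B\delta_t)/N$. From $\delta_0=O_p(N^{-1/2})$ we obtain
in turn
\[
\delta_1=O_p(B^3/N),\qquad \delta_2=O_p(B^9/N^2),\qquad
\mathcal N(B\delta_2)=O_p(B^{10}/N)=o_p(1).
\]
The last quantity is an integer. With probability tending to one it is zero, and then
$\delta_3=0$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{th3}}
Fix a generic $D^0$ at which the oracle residuals are nonzero and the conclusion of
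Lemma~\ref{l4} holds on every machine. Near $D^0$, $\bo$ is analytic and $H=\nabla^2R(\bo)$ is
positive definite. Give each machine a counter $e_\nu$, initially $1$. When machine $\nu$ sends a
message, make the move
\begin{equation}\label{move}
e_\nu\ \longleftarrow\ e_\nu+\min_{\mu\ne\nu}e_\mu .
\end{equation}

\emph{Part (i).} Replace each smooth function of $D$ by its Taylor series at $D^0$. Let
$\mathbb K$ be the fraction field of the ring of formal power series in $D-D^0$. Let $\ord$ be the
order of vanishing, extended to quotients by subtraction and to vectors by taking the minimum over
coordinates. The order of the branch is $\ord(T_{c+1}-w^\top\bo)$. A vector $u\in\mathbb K^{nq}$
attached to machine $\mu$ defines a derivation $\partial_uh=u^\top\nabla_{D_\mu}h$ of
$\mathbb K$. By the quotient rule,
\begin{equation}\label{val}
\ord\partial_uh\ge\ord h+\ord u-1 .
\end{equation}
The chain-rule identities between smooth functions remain valid for their Taylor series, and so
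for $\mathbb K$-linear combinations of them.

Let $\theta_t$ be as in the proof of Theorem~\ref{th1}. We prove the following invariant. If
machine $\nu$ has sent $s_\nu$ messages so far, then for each $0\le j\le s^*-s_\nu$ there is
$u=u_{\nu,j}\in\mathbb K^{nq}$ with
\begin{equation}\label{inv}
\begin{gathered}
\theta_s^\top u=0\ \text{ for each message $s$ sent by $\nu$ so far},\\
\Gamma_{\nu,i}u=0\ \ (i<j),\qquad \Gamma_{\nu,j}u=-Hw,\qquad \ord u\ge1-e_\nu .
\end{gathered}
\end{equation}
It holds initially, since the stacked matrix in Lemma~\ref{l4} has an analytic right inverse near
$D^0$.

Suppose that it holds after $t-1$ messages, and that $\nu$ sends message $t$. Choose $\mu\ne\nu$
with the smallest counter, and write a prime for the derivation defined by $u_{\mu,0}$. By
\eqref{inv}, \eqref{val} and the chain rule,
\begin{equation}\label{der}
T_1'=\dots=T_{t-1}'=0,\qquad D_\nu'=0,\qquad (\bo)'=w,\qquad \ord h'\ge\ord h-e_\mu .
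\end{equation}
Consequently $\Gamma_{\nu,i}'=\Gamma_{\nu,i+1}$, and $\theta_s'=0$ for every $s\le t$ with
$\nu_s=\nu$.

For $j\le s^*-s_\nu-1$, take $u=u_{\nu,j+1}$ and differentiate its homogeneous equations in
\eqref{inv}. This shows that $u'$ is orthogonal to the earlier $\theta_s$ of machine $\nu$, that
$\Gamma_{\nu,i}u'=0$ for $i<j$, and that $\Gamma_{\nu,j}u'=-\Gamma_{\nu,j+1}u=Hw$. Put
$z=\theta_t^\top u$, so that $z'=\theta_t^\top u'$, and define
\[
\tilde u=(z'/z)\,u-u'\quad\text{if }z\ne0,\qquad \tilde u=-u'\quad\text{if }z=0 .
\]
Then $\theta_t^\top\tilde u=0$, and $\tilde u$ satisfies the other equations in \eqref{inv} for
the index $j$. By \eqref{der}, $\ord\tilde u\ge1-e_\nu-e_\mu$. The other machines keep their
vectors, so the invariant holds after the move \eqref{move}.

After $c$ messages, let $\mu$ be any machine other than $\nu_{c+1}$, and use the derivation
defined by $u_{\mu,0}$. It annihilates $T_{c+1}$, so
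$(T_{c+1}-w^\top\bo)'=-\|w\|^2$, which has order zero. By \eqref{val}, the order of the branch is
at most $e_\mu$. It is therefore at most the second smallest counter, which is at most $F_{c+2}$
by Lemma~\ref{l6}.

\emph{Part (ii).} We may take $w=1$. At $D=D^0$ all messages vanish, all nodes equal $\bo(D^0)$,
and the equations in Steps~1 and~3 have derivative $H>0$. Divided differences of an analytic
function are analytic in the nodes and parameters. By induction and the implicit function theorem,
the models and nodes are analytic functions of the transcript. Each message is an analytic
function of the speaker's data and the earlier transcript. So Algorithm~1 is a smooth branch.

Newton's interpolation formula gives, at every stage,
\[
g_\nu(\beta)-\tilde g_\nu(\beta)=h_\nu[B_\nu,\beta]\prod_{z'\in B_\nu}(\beta-z') .
\]
Each derivative of $h_\nu$ is $O(\delta)$ near $\bo(D^0)$. Hence
$g_\nu(\bo)-\tilde g_\nu(\bo)=O(\pi_\nu)$, where $\pi_\nu=\delta\prod_{z'\in B_\nu}|\bo-z'|$. The
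equation in Step~1 has derivative bounded away from zero, and $\sum_\mu g_\mu(\bo)=0$. Its root
therefore satisfies
\[
|z-\bo|=O\Big(\sum_{\mu\ne\nu}\pi_\mu\Big).
\]
Appending $z$ multiplies $\pi_\nu$ by $|z-\bo|$. By induction, $\pi_\nu=O(\delta^{e_\nu})$ for the
counters \eqref{move}. After $c$ cyclic moves these are $F_{c+1},\dots,F_{c+V}$, listed from the
next speaker onward. The output has error $O(\delta^{F_{c+2}})$. \hfill$\square$

\section{Two auxiliary lemmas}\label{appB}

The first lemma combines standard facts on analytic sets and level sets. The second solves the
counter game.

\begin{lemma}\label{l5}
Let $Z$ be the zero set of a real analytic function on an open set
$\Omega\subset\R^d\times\R^m$. Let $(\eta,\beta)$ be a $C^1$ map from an open subset of a
Euclidean space into $\Omega$. For almost every $D$ with $(\eta(D),\beta(D))\in Z$, the set
$\{z:(\eta(D),z)\in Z\}$ contains a submanifold of dimension $\dim d\beta(\ker d\eta)$, the
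differentials being taken at $D$.
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{l5}}
Let $\pi$ be the projection to $\R^d$. We first show that the zero set of an analytic function $h$
on an analytic submanifold of $\Omega$ is a countable union of analytic submanifolds on each of
which $\pi$ has constant rank. Use induction on the dimension, the case of dimension zero being
trivial, and work in a connected chart. If $h\not\equiv0$, every zero lies on one of the countably
many hypersurfaces $\{\partial^\gamma h=0,\ \nabla\partial^\gamma h\ne0\}$. The induction
hypothesis applies to the restriction of $h$ to each of them. If $h\equiv0$, take the open set
where $\pi$ has maximal rank. Its complement is the zero set of a nonzero analytic function, and
the first case applies to it.

Let $\Sigma\subset Z$ be one of these submanifolds. Its local defining functions, composed with
$(\eta,\beta)$, have zero gradient almost everywhere on their zero sets. So for almost every $D$
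mapped into $\Sigma$, the image of $d(\eta,\beta)$ is tangent to $\Sigma$. Then
$\{0\}\times d\beta(\ker d\eta)$ lies in the kernel of the differential of $\pi|_\Sigma$. The
constant rank theorem gives the claim. \hfill$\square$

\begin{lemma}\label{l6}
After any $c$ moves \eqref{move} from $(1,\dots,1)$, the second smallest counter is at most
$F_{c+2}$.
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{l6}}
The best value attainable in $c$ moves is a symmetric, coordinatewise nondecreasing function of
the starting state. We show by induction on $c$ that, from $0<e_1\le\dots\le e_V$, it is optimal
to move counter~1 first. Put $z=\min(e_1+e_2,e_3)$, with $e_3=\infty$ if $V=2$. For $c=1$, moving
counter 1 or 2 gives the value $z$, and any other move gives $e_2\le z$.

Let $c\ge2$, and suppose that the first move is $i>1$. Counter~1 is still smallest, so by
induction we may take it as the second move. If $i\ge3$, the moves $(i,1)$ turn these two counters
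into $\{e_1+e_2,\,e_i+e_1\}$, whereas $(1,i)$ gives $\{e_1+e_2,\,e_i+e_2\}$. If $i=2$, the moves
$(2,1)$ give $\{e_1+e_2,\,e_1+z\}$, whereas $(1,2)$ gives $\{e_1+e_2,\,e_2+z\}$. In both cases
moving counter~1 first is at least as good.

The sequence \eqref{fib} is nondecreasing. Always moving a smallest counter therefore produces the
sorted state $(F_{c+1},\dots,F_{c+V})$. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abelson, H. (1980). Lower bounds on information transfer in distributed computations.
\emph{J. ACM} 27, 384--392.

Atanane, A., Mkhadri, A., Oualkacha, K. (2026). Efficient and robust variable selection in
large-scale data via $L^k$-quantile regression with distributed computation and inference.
arXiv:2611.37812.

Brent, R., Winograd, S., Wolfe, P. (1973). Optimal iterative processes for root-finding.
\emph{Numer. Math.} 20, 327--341.

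Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in
non-parametric regression. \emph{Statist. Probab. Lett.} 29, 107--115.

Fan, J., Guo, Y., Wang, K. (2023). Communication-efficient accurate statistical estimation.
\emph{J. Amer. Statist. Assoc.} 118, 1000--1010.

Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle
properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.

Fan, J., Xue, L., Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation.
\emph{Ann. Statist.} 42, 819--849.

Ghadiri, M., Lee, Y.T., Padmanabhan, S., Swartworth, W., Woodruff, D.P., Ye, G. (2024). Improving
the bit complexity of communication for distributed convex optimization. \emph{STOC 2024}.
arXiv:2403.19146.

Grigoriev, D. (2008). Probabilistic communication complexity over the reals. \emph{Comput.
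Complexity} 17. arXiv:0710.2732.

Jiang, Y., Lin, F., Zhou, Y. (2021). The $k$th power expectile regression. \emph{Ann. Inst.
Statist. Math.} 73, 83--113.

Jordan, M.I., Lee, J.D., Yang, Y. (2019). Communication-efficient distributed statistical
inference. \emph{J. Amer. Statist. Assoc.} 114, 668--681.

Kim, Y., Choi, H., Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions.
\emph{J. Amer. Statist. Assoc.} 103, 1665--1673.

Kung, H.T., Traub, J.F. (1974). Optimal order of one-point and multipoint iteration.
\emph{J. ACM} 21, 643--651.

Luo, Z.-Q., Tsitsiklis, J.N. (1991). On the communication complexity of solving a polynomial
equation. \emph{SIAM J. Comput.} 20, 936--950.

Luo, Z.-Q., Tsitsiklis, J.N. (1993). On the communication complexity of distributed algebraic
computation. \emph{J. ACM} 40, 1019--1047.

Shamir, O., Srebro, N., Zhang, T. (2014). Communication-efficient distributed optimization using
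an approximate Newton-type method. \emph{ICML 2014}. arXiv:1312.7853.

Sontag, E.D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough
for identification. \emph{J. Nonlinear Sci.} 12, 553--583.

Tan, K.M., Battey, H., Zhou, W.-X. (2022). Communication-constrained distributed quantile
regression with optimal statistical guarantees. \emph{J. Mach. Learn. Res.} 23. arXiv:2110.13113.

Traub, J.F. (1964). \emph{Iterative Methods for the Solution of Equations}. Prentice-Hall.

Tsitsiklis, J.N., Luo, Z.-Q. (1987). Communication complexity of convex optimization.
\emph{J. Complexity} 3, 231--243.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University
Press.

Vempala, S.S., Wang, R., Woodruff, D.P. (2020). The communication complexity of optimization.
\emph{SODA 2020}.

Wilkie, A.J. (1996). Model completeness results for expansions of the ordered field of real
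numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}
9, 1051--1094.

Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101,
1418--1429.

\endgroup
\end{document}
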